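# A Short Proof of the Central Limit Theorem for Nested Twisted SMC via a Single Characteristic Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Jiang (2026), the central limit theorem for the normalizing constant estimator of nested twisted Sequential Monte Carlo. Existing arguments first establish a law of large numbers for the particles and then apply a central limit theorem for triangular arrays or martingales. We obtain both ingredients from one Taylor expansion of a conditional characteristic function, after which a telescoping sum finishes the proof. The argument needs no truncation, Lindeberg condition or variance recursion, and it quotes no law of large numbers or central limit theorem. Its only moment assumption is that the limiting variance is finite. We also recover the decomposition into resampling and inner sampling terms, and give the exact dependence of the variance on the number of inner samples.

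## 1. Introduction

Conditioning a molecular dynamics trajectory on an endpoint, an observation or a route amounts to tilting a reference path law by a positive reward. For a fixed initial frame $x_0$, the target and its normalizing constant are

$$
\mathbb Q_T(dx_{1:T})=\frac{1}{Z_T}\,r(x_{1:T})\,p^{\rm ref}(dx_{1:T}),\qquad Z_T=\int r\,dp^{\rm ref}.
$$

Jiang (2026) samples this law by nested twisted SMC, with $K$ particles and $M$ inner samples per particle. The main theorem of that paper (Theorem 1, Appendix B.1) states that, for fixed $T$ and $M$, the resulting estimator satisfies

$$
\sqrt K\Big(\frac{\hat Z_T^K}{Z_T}-1\Big)\xrightarrow{d}\mathcal N(0,\sigma^2)\qquad\text{as }K\to\infty, \tag{1}
$$

with an explicit $\sigma^2$. The proof there rewrites the algorithm as ordinary SMC on an extended space and invokes the central limit theorem (CLT) of Chopin (2004), which carries the analytic work.

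We prove (1) from first principles, assuming only $\sigma^2<\infty$. Any moment conditions under which (1) is meaningful imply this one, so the theorem is obtained at full strength. Besides dominated convergence and the usual rules for convergence in probability, we use two textbook facts.

- **Lévy's continuity theorem.** If the characteristic functions of random vectors $X_K$ converge pointwise to that of $X$, then $X_K\xrightarrow{d}X$.
- **Slutsky's lemma.** If $X_K\xrightarrow{d}X$ and $C_K\xrightarrow{P}c$ for a constant vector $c$, then $\langle C_K,X_K\rangle\xrightarrow{d}\langle c,X\rangle$.

Sections 3–5 lead to (1), and Appendix A contains the entire proof. Section 6 evaluates $\sigma^2$ and relates it to the informal version of the theorem in Jiang (2026).

## 2. Related Work

CLTs for particle methods go back to Del Moral & Guionnet (1999). Del Moral (2004, Chapter 9) treats bounded weights by writing the error as a sum of local sampling errors and applying a martingale CLT. Our identity (7) is that decomposition. Chopin (2004) inducts through the mutation, correction and selection steps under $2+\delta$ moments. That proof takes an almost sure law of large numbers (LLN) as input, and Rohrbach & Jack (2022) show that such an LLN does not hold in general. Künsch (2005) treats each generation as a conditionally i.i.d. sample, as we do, and combines a separate convergence theorem with a conditional CLT and the delta method. Removing one generation at a time from the characteristic function is a device of both Chopin and Künsch.

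Douc & Moulines (2008) work under second moments. They prove consistency and asymptotic normality separately for mutation and for resampling, building on limit theorems for martingale arrays. Our notion of consistency is adapted from theirs. The closest statement to ours is Corollary 1 of Chan & Lai (2013), which also assumes only a finite limiting variance and essentially contains (1). It rests on a martingale representation with $2T-1$ stages, a separately proved LLN and a Lindeberg-type tail estimate (their Lemma 2).

For nested SMC, the extended state space and the proper weighting identity are due to Naesseth et al. (2015). Naesseth et al. (2016) show that the asymptotic variance tends, as $M\to\infty$, to the fully adapted variance of Johansen & Doucet (2008).

**Array limit theorems vs. one expansion.** The limit theorem is therefore known, and our contribution is its proof. The arguments above have two analytic stages: they prove or quote an LLN, and then use it to verify the hypotheses of a general CLT. Lemma 2 replaces both stages, including the general CLT, by one short calculation. Its model is the pair of classical characteristic function proofs for i.i.d. sums, Khinchin's for the weak law and Lévy's for the CLT. The observation is that these can be run together, and that one integrable envelope controls the remainder even when the sampling law is random and depends on $K$. We have not found this argument in the SMC literature.

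## 3. Nested SMC Ingredients

We write $\nu(f)=\int f\,d\nu$, and use the same notation for kernels. Let $p_t(dx_t\mid x_{1:t-1})$ be the transition kernels of $p^{\rm ref}$. The twists $\hat\psi_t(x_{1:t})$ are measurable with values in $(0,\infty)$, with $\hat\psi_0=1$ and $\hat\psi_T=r$. They define intermediate targets

$$
\mathbb Q_t(dx_{1:t})=\frac1{Z_t}\hat\psi_t(x_{1:t})\,p^{\rm ref}(dx_{1:t}),\qquad Z_t=p^{\rm ref}(\hat\psi_t)<\infty .
$$

**The sampler** (Jiang, 2026, Algorithm 1). At each time $t=1,\dots,T$, the following is done independently for each of the $K$ current prefixes $x_{1:t-1}$.

1. Draw $u_t^1,\dots,u_t^M$ i.i.d. from $p_t(\cdot\mid x_{1:t-1})$.
2. Set $x_t=u_t^j$ with probability proportional to $\hat\psi_t(x_{1:t-1},u_t^j)$.
3. Assign the weight $G_t=\frac1M\sum_{j=1}^M\hat\psi_t(x_{1:t-1},u_t^j)\big/\hat\psi_{t-1}(x_{1:t-1})$.

The $K$ paths are then resampled multinomially, in proportion to their weights. The estimator $\hat Z_T^K$ is the product over $t$ of the average weights.

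**The extended laws.** Put $y_t=(x_t,u_t^{1:M})$, and let $\mathcal Q_t$ be the kernel that extends $y_{1:t-1}$ to $y_{1:t}$ by steps 1–2. We follow the notation of Jiang (2026), without the superscript $M$:

$$
\widetilde\Pi_1=\mathcal Q_1,\qquad \bar G_t=\frac{G_t}{\widetilde\Pi_t(G_t)},\qquad d\Pi_t=\bar G_t\,d\widetilde\Pi_t,\qquad \widetilde\Pi_{t+1}=\Pi_t\mathcal Q_{t+1}.
$$

**Lemma 1** (Proper weighting). *For every $t$, we have $\widetilde\Pi_t(G_t)=Z_t/Z_{t-1}$, and the $x_{1:t}$-marginal of $\Pi_t$ is $\mathbb Q_t$.*

The future factor and its weighted version are

$$
\Lambda_{t,T}(y_{1:t})=\mathbb E\Big[\prod_{\ell=t+1}^T\bar G_\ell(Y_{1:\ell})\,\Big|\,Y_{1:t}=y_{1:t}\Big],\qquad H_t=\bar G_t\Lambda_{t,T},
$$

where $Y$ evolves under the kernels $\mathcal Q_\ell$. For $t<T$, set $L_tf=\bar G_t\,\mathcal Q_{t+1}(f)$. The definitions and the tower property give

$$
\widetilde\Pi_{t+1}(f)=\widetilde\Pi_t(L_tf),\qquad H_t=L_tH_{t+1},\qquad H_T=\bar G_T. \tag{2}
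$$

In particular, $\widetilde\Pi_t(H_t)=\widetilde\Pi_T(\bar G_T)=1$ for every $t$.

**The particle laws.** Let $m_t$ be the empirical measure of the $K$ extended paths at time $t$, before resampling. Let $\mathcal F_t$ be generated by these paths and all earlier ones, with $\mathcal F_0$ trivial. Each new particle chooses its parent and extends it independently of the others. So, given $\mathcal F_{t-1}$, the paths at time $t$ are i.i.d. with law $\mu_t$, where

$$
\mu_1=\widetilde\Pi_1,\qquad \mu_{t+1}(f)=\frac{m_t(L_tf)}{m_t(\bar G_t)}. \tag{3}
$$

Finally, by Lemma 1,

$$
\frac{\hat Z_T^K}{Z_T}=W_T,\qquad\text{where } W_t=\prod_{s=1}^t m_s(\bar G_s),\quad W_0=1. \tag{4}
$$

The dependence of $m_t,\mu_t,W_t,\mathcal F_t$ on $K$ is suppressed.

## 4. Step 1: both limit laws from one expansion

We first study a single round of sampling. Call random probability measures $\nu_K$ **consistent** for a probability measure $\eta$ if, for every measurable $f$ with values in $[0,\infty]$ and $\eta(f)<\infty$,

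$$
\nu_K(f)<\infty\ \text{ a.s.}\qquad\text{and}\qquad \nu_K(f)\xrightarrow{P}\eta(f).
$$

By linearity, the convergence extends to complex $\eta$-integrable $f$. Taking $f=\infty\cdot\mathbf 1_N$ shows that each $\eta$-null set $N$ is almost surely $\nu_K$-null, so integrable functions may be taken finite everywhere.

**Lemma 2** (Sampling lemma). *Let $\mu_K$ be consistent for $\eta$ and measurable with respect to a $\sigma$-field $\mathcal G_K$. Let $m_K$ be the empirical measure of $K$ points that, given $\mathcal G_K$, are i.i.d. with law $\mu_K$. Then, for real $f\in L^2(\eta)$ and $g\in L^1(\eta)$,*

$$
\mathbb E\Big[\exp\Big(i\sqrt K\,(m_K-\mu_K)(f)+i\,m_K(g)\Big)\,\Big|\,\mathcal G_K\Big]\xrightarrow{P}\exp\Big(i\eta(g)-\tfrac12\mathrm{Var}_\eta(f)\Big). \tag{5}
$$

*In particular, $m_K$ is consistent for $\eta$.*

The proof is in Appendix A.2. The case $g=0$ is a conditional CLT. The case $f=0$ is an LLN, and it returns exactly the hypothesis needed to apply the lemma to the next generation.

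## 5. Step 2: sum the errors along the trajectory

Applying Lemma 2 at each time gives the main result.

**Theorem 1** (Asymptotic variance of nested SMC). *Fix $T,M\ge1$, and suppose that*

$$
\sigma^2:=\sum_{t=1}^T\widetilde\Pi_t\big[(\bar G_t\Lambda_{t,T}-1)^2\big] \tag{6}
$$

*is finite. Then $\sqrt K\,(\hat Z_T^K/Z_T-1)\xrightarrow{d}\mathcal N(0,\sigma^2)$ as $K\to\infty$.*

The proof, in Appendix A.3, uses the exact identity

$$
\sqrt K\,(W_T-1)=\sum_{t=1}^TW_{t-1}\Delta_t,\qquad \Delta_t:=\sqrt K\,(m_t-\mu_t)(H_t). \tag{7}
$$

By (5) with $f=0$, the coefficients $W_{t-1}$ tend to one. By (5) with $g=0$, the $\Delta_t$ tend to independent Gaussians whose variances are the summands of (6).

## 6. Step 3: read off the two levels of variance

Theorem 1 does not depend on this section, which explains the role of $M$. Define

$$
w_t=\frac{Z_{t-1}\hat\psi_t}{Z_t\hat\psi_{t-1}},\qquad h_t=p_t(w_t),\qquad dq_t^*=\frac{w_t}{h_t}\,dp_t .
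$$

Here $q_t^*$ is the locally optimal proposal, and $h_t$ is the density of the $x_{1:t-1}$-marginal of $\mathbb Q_t$ with respect to $\mathbb Q_{t-1}$. The resampling and inner sampling terms of Jiang (2026) are

$$
R_t=\mathrm{Var}_{\mathbb Q_{t-1}}(h_t),\qquad D_t=\mathbb Q_{t-1}\big[h_t^2\,\chi^2(q_t^*\|p_t)\big].
$$

Write $\mathbb Q_{T|t}$ for the $x_{1:t}$-marginal of $\mathbb Q_T$.

**Proposition 1** (Local and exact variance). *The following identities hold in $[0,\infty]$, with $0\cdot\infty=0$:*

$$
\widetilde\Pi_t\big[(\bar G_t-1)^2\big]=R_t+\frac1MD_t, \tag{8}
$$

$$
\widetilde\Pi_t\big[(\bar G_t\Lambda_{t,T}-1)^2\big]=\Big(1-\frac1M\Big)\chi^2\big(\mathbb Q_{T|t}\,\|\,\mathbb Q_{t-1}\otimes q_t^*\big)+\frac1M\chi^2\big(\mathbb Q_{T|t}\,\|\,\mathbb Q_{t-1}\otimes p_t\big). \tag{9}
$$

Both follow from one second moment calculation, given in Appendix B.1. They describe different quantities.

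(a) *Exact variance.* By (9), $\sigma^2$ is a convex combination of the familiar SMC variances for the proposals $q_t^*$ and $p_t$, with weight $1/M$ on the latter.

(b) *Local variance.* Identity (8) is Proposition 2 of Jiang (2026). The informal theorem in Section 6 of that paper displays $\sum_t(R_t+D_t/M)$ as the limiting variance. Its Appendix B.1 explains that this sum replaces $\Lambda_{t,T}$ by one, and that the precise statement is (6). The two agree for the optimal twists, where $\Lambda_{t,T}\equiv1$. They differ in general (Appendix B.2), so (6) is the form to be proved.

## 7. Conclusion

The CLT for nested twisted SMC follows from one conditional characteristic function and a telescoping sum, whenever the limiting variance is finite. The nested structure enters only through Lemma 1. The rest of the proof uses just (2)–(4), so it applies unchanged to any SMC sampler with positive weights and multinomial resampling at every step.

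## References

Chan, H. P. and Lai, T. L. A general theory of particle filters in hidden Markov models and some applications. *Annals of Statistics*, 41(6):2877–2904, 2013.

Chopin, N. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Annals of Statistics*, 32(6):2385–2411, 2004.

Del Moral, P. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

Del Moral, P. and Guionnet, A. Central limit theorem for nonlinear filtering and interacting particle systems. *Annals of Applied Probability*, 9(2):275–297, 1999.

Douc, R. and Moulines, E. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics*, 36(5):2344–2376, 2008.

Jiang, Q. Sample efficient generative model for molecular dynamics trajectories via twisted sequential Monte Carlo. In *ICML 2026 Workshop on Foundations of Deep Generative Models (FoGen)*, 2026.

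Johansen, A. M. and Doucet, A. A note on auxiliary particle filters. *Statistics & Probability Letters*, 78(12):1498–1504, 2008.

Künsch, H. R. Recursive Monte Carlo filters: Algorithms and theoretical analysis. *Annals of Statistics*, 33(5):1983–2021, 2005.

Naesseth, C. A., Lindsten, F., and Schön, T. B. Nested sequential Monte Carlo methods. In *International Conference on Machine Learning*, pp. 1292–1301, 2015.

Naesseth, C. A., Lindsten, F., and Schön, T. B. High-dimensional filtering using nested sequential Monte Carlo. *arXiv:1612.09162*, 2016.

Rohrbach, P. B. and Jack, R. L. Convergence of random-weight sequential Monte Carlo methods. *arXiv:2208.12108*, 2022.

---

There are two appendices.

- Appendix A proves Lemma 1, Lemma 2 and Theorem 1.
- Appendix B proves Proposition 1 and compares the two variances on an example.

## A. Proof Details

### A.1. Proof for Section 3

*Proof of Lemma 1.* Let $\varphi\ge0$ be a function of $x_{1:t}$. Fix the prefix $x_{1:t-1}$ and omit it from the arguments. When we average over the selected index, the denominator of the selection probabilities cancels the sum in $G_t$:

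$$
\mathcal Q_t(G_t\varphi)=\frac{1}{\hat\psi_{t-1}}\,\mathbb E\Big[\frac1M\sum_{j=1}^M\hat\psi_t(u_t^j)\varphi(u_t^j)\Big]=\frac{p_t(\hat\psi_t\varphi)}{\hat\psi_{t-1}}. \tag{10}
$$

Suppose the prefix has law $\mathbb Q_{t-1}$ under $\widetilde\Pi_t$, which is trivial for $t=1$. Integrating (10) gives $\widetilde\Pi_t(G_t\varphi)=(Z_t/Z_{t-1})\,\mathbb Q_t(\varphi)$. The case $\varphi=1$ is the first claim. Dividing by it gives the second, which continues the induction. □

### A.2. Proof for Section 4

We use one elementary inequality. For real $a,b$,

$$
|e^{i(a+b)}-1-ia|\le|e^{ib}-1|+|e^{ia}-1-ia|\le|b|+\tfrac12a^2. \tag{11}
$$

*Proof of Lemma 2.* Subtracting a constant from $f$ changes neither side of (5), so assume $\eta(f)=0$. Then $a_K:=\mu_K(f)\xrightarrow{P}0$. Define deterministic functions $\rho_K$ by

$$
\exp\Big(\frac{if}{\sqrt K}+\frac{ig}{K}\Big)=1+\frac{if}{\sqrt K}+\frac{\rho_K}{K}.
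$$

Taylor's formula gives $\rho_K\to\rho:=ig-f^2/2$ pointwise, and (11) gives $|\rho_K|\le|g|+f^2/2$. By dominated convergence, the envelopes $d_n=\sup_{K\ge n}|\rho_K-\rho|$ satisfy $\eta(d_n)\to0$.

Given $\varepsilon>0$, fix $n$ with $\eta(d_n)<\varepsilon$. For $K\ge n$, consistency applied to the single function $d_n$ gives

$$
\mathbb P\big(|\mu_K(\rho_K)-\mu_K(\rho)|>\varepsilon\big)\le\mathbb P\big(\mu_K(d_n)>\varepsilon\big)\longrightarrow0 .
$$

Since also $\mu_K(\rho)\xrightarrow{P}\eta(\rho)$, we obtain $\mu_K(\rho_K)\xrightarrow{P}\eta(\rho)$.

The points are conditionally i.i.d., so the left side of (5) equals $z_K^K$, where

$$
z_K=e^{-ia_K/\sqrt K}\Big(1+\frac{ia_K}{\sqrt K}+\frac{\mu_K(\rho_K)}{K}\Big).
$$

By (11) with $b=0$,

$$
\Big|K(z_K-1)-e^{-ia_K/\sqrt K}\mu_K(\rho_K)\Big|=K\Big|1+\frac{ia_K}{\sqrt K}-e^{ia_K/\sqrt K}\Big|\le\frac{a_K^2}{2}.
$$

Hence $K(z_K-1)\xrightarrow{P}\eta(\rho)$. As $(1+c/K)^K\to e^c$ uniformly on bounded subsets of $\mathbb C$, it follows that $z_K^K\xrightarrow{P}e^{\eta(\rho)}$. This is (5).

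For the last claim, let $g\ge0$ be $\eta$-integrable. Then $m_K(g)$ is almost surely finite, because its conditional mean $\mu_K(g)$ is. Apply (5) to the pair $(0,\lambda g)$ and take expectations. Bounded convergence gives $\mathbb E\,e^{i\lambda m_K(g)}\to e^{i\lambda\eta(g)}$ for all real $\lambda$. By Lévy's theorem, $m_K(g)$ converges to the constant $\eta(g)$ in distribution, and hence in probability. □

### A.3. Proof for Section 5

*Proof of Theorem 1.* **Consistency.** Trivially, $\mu_1$ is consistent for $\widetilde\Pi_1$. If $\mu_t$ is consistent for $\widetilde\Pi_t$, then so is $m_t$, by Lemma 2. For $t<T$ and any $\widetilde\Pi_{t+1}$-integrable $f\ge0$, (2) and (3) then show that $\mu_{t+1}(f)$ is almost surely finite and

$$
\mu_{t+1}(f)=\frac{m_t(L_tf)}{m_t(\bar G_t)}\xrightarrow{P}\frac{\widetilde\Pi_t(L_tf)}{1}=\widetilde\Pi_{t+1}(f).
$$

So $\mu_t$ and $m_t$ are consistent for every $t$. In particular, $W_t\xrightarrow{P}1$.

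**Telescoping.** For $t<T$, (2) and (3) give

$$
W_{t-1}\,m_t(H_t)=W_{t-1}\,m_t(L_tH_{t+1})=W_t\,\mu_{t+1}(H_{t+1}).
$$

The sum $\sum_tW_{t-1}(m_t-\mu_t)(H_t)$ therefore collapses to $W_{T-1}m_T(H_T)-\mu_1(H_1)=W_T-1$. This proves (7).

**The limit.** Since $\widetilde\Pi_t(H_t)=1$, the $t$-th summand of (6) is $v_t:=\mathrm{Var}_{\widetilde\Pi_t}(H_t)<\infty$. Fix $\lambda\in\mathbb R^T$ and put $\phi_t=\mathbb E\exp(i\sum_{s\le t}\lambda_s\Delta_s)$, with $\phi_0=1$. The variables $\Delta_1,\dots,\Delta_{t-1}$ are $\mathcal F_{t-1}$-measurable, so

$$
\big|\phi_t-e^{-\lambda_t^2v_t/2}\phi_{t-1}\big|\le\mathbb E\,\Big|\mathbb E\big[e^{i\lambda_t\Delta_t}\mid\mathcal F_{t-1}\big]-e^{-\lambda_t^2v_t/2}\Big|\longrightarrow0,
$$

by (5) for the pair $(\lambda_tH_t,0)$ and bounded convergence. Thus $\phi_T\to\prod_te^{-\lambda_t^2v_t/2}$.

By Lévy's theorem, $(\Delta_1,\dots,\Delta_T)$ converges in distribution to a vector of independent $\mathcal N(0,v_t)$ variables. Slutsky's lemma applied to (7) gives $\sqrt K(W_T-1)\xrightarrow{d}\mathcal N(0,\sum_tv_t)$. By (4), this is the claim. □

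## B. Variance Analysis

### B.1. The two decompositions

*Proof of Proposition 1.* The law $\mathbb Q_t$ has density $w_t$ with respect to $\mathbb Q_{t-1}\otimes p_t$, and density $h_t$ with respect to $\mathbb Q_{t-1}\otimes q_t^*$. By Lemma 1, $\bar G_t=\frac1M\sum_jw_t(u_t^j)$.

Let $\varphi\ge0$ be a function of $x_{1:t}$. Average over the selected index as in (10), and separate the diagonal terms from the others:

$$
\mathcal Q_t(\bar G_t^2\varphi)=\frac1{M^2}\sum_{j,l=1}^M\mathbb E\big[w_t(u_t^l)\,w_t(u_t^j)\,\varphi(u_t^j)\big]=\Big(1-\frac1M\Big)h_t\,p_t(w_t\varphi)+\frac1M\,p_t(w_t^2\varphi).
$$

Integrating over the prefix gives

$$
\widetilde\Pi_t(\bar G_t^2\varphi)=\Big(1-\frac1M\Big)\mathbb Q_t(h_t\varphi)+\frac1M\,\mathbb Q_t(w_t\varphi). \tag{12}
$$

**Local variance.** Take $\varphi=1$. We have $\mathbb Q_t(h_t)=\mathbb Q_{t-1}(h_t^2)=1+R_t$. Since $p_t(w_t^2)=h_t^2\big(1+\chi^2(q_t^*\|p_t)\big)$, we also have $\mathbb Q_t(w_t)=1+R_t+D_t$. Subtracting $\widetilde\Pi_t(\bar G_t)^2=1$ from (12) proves (8).

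**Exact variance.** By (10) and backward induction, $\Lambda_{t,T}=p_{t+1}(w_{t+1}\Lambda_{t+1,T})$ for $t<T$, and this depends only on $x_{1:t}$. For every function $\varphi\ge0$ of $x_{1:t}$, it follows that

$$
\mathbb Q_t(\Lambda_{t,T}\varphi)=\mathbb Q_{t+1}(\Lambda_{t+1,T}\varphi)=\dots=\mathbb Q_T(\varphi).
$$

Thus $\Lambda_{t,T}=d\mathbb Q_{T|t}/d\mathbb Q_t$, and consequently

$$
\mathbb Q_t(h_t\Lambda_{t,T}^2)=1+\chi^2\big(\mathbb Q_{T|t}\,\|\,\mathbb Q_{t-1}\otimes q_t^*\big),\qquad
\mathbb Q_t(w_t\Lambda_{t,T}^2)=1+\chi^2\big(\mathbb Q_{T|t}\,\|\,\mathbb Q_{t-1}\otimes p_t\big).
$$

Taking $\varphi=\Lambda_{t,T}^2$ in (12) and subtracting $\widetilde\Pi_t(H_t)^2=1$ proves (9). □

### B.2. Local vs. exact variance

Let $T=2$ and $r\equiv1$. Let the frames be independent standard Gaussians, and take $\hat\psi_1=1+\frac12\,\mathrm{sign}(x_1)$. Then $Z_1=Z_2=1$ and

$$
w_1=\hat\psi_1,\qquad h_1=1,\qquad \Lambda_{1,2}=w_2=h_2=1/\hat\psi_1 .
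$$

Under the reference law, $\mathbb E[\hat\psi_1^2]=5/4$ and $\mathbb E[1/\hat\psi_1]=4/3$. Substituting into (12) gives

$$
\sigma^2=\frac23-\frac1{3M},\qquad\qquad \sum_{t=1}^2\Big(R_t+\frac{D_t}M\Big)=\frac13+\frac1{4M}.
$$

These differ for every integer $M\ge1$, so the future factor in (6) cannot be dropped in general.
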